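# On the Limits of Entropy Calibration by Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is entropy calibrated when the entropy of its samples equals its log loss on real text. Cao, Valiant, and Liang (2025) observed that scale does little to close the gap between the two. They also proved that accurate predictors of future entropy can close it at no cost in log loss. We ask how far these findings can be improved in the worst case, with unlimited data and exact optimization, on documents of $T$ binary tokens.

We first study models whose logits are linear in $D$ arbitrary fixed features. If the class contains logistic regression on the previous tokens, then on some source the trained model's entropy exceeds its log loss by $T-2\log_2D-O(\log T)$ bits. If it contains an explicit set of at most $T^4$ features, the bound becomes $T-\log_2D-O(\log T)$, which a lookup table matches.

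We then study constant-depth, polynomial-size models, which include log-precision transformers. Assume that P is not contained in nonuniform $\mathrm{TC}^0$, and fix $\gamma\in(0,1)$. For infinitely many $T$, we give a source on which logistic regression attains log loss $(\gamma+o(1))T$ bits, while every such model that does as well has entropy $(1-o(1))T$ bits. We determine the asymptotic tradeoff on this source, where calibration costs a constant number of nats per document, and we show that the complexity assumption is necessary.

## 1 Introduction

Text sampled from a language model tends to grow more random as it grows longer. Braverman et al. (2020) measured this effect by comparing the model's entropy with its log loss on real text. Cao et al. (2025) found that the gap barely shrinks on text between 0.5B and 70B parameters, and they proposed a statistical explanation: training data always contains rare items, and generating one derails the model. They also gave a remedy, which reweights each token by a learned prediction of the entropy that follows it.

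These results leave room for optimism. If rare items are the cause, enough data should help. If future entropy is easy to predict, a large model might learn to use it during ordinary training. So we ask: with unlimited data, how large must a model be before minimizing log loss calibrates it? And can the remedy be carried out with transformers as the predictors?

We begin by characterizing when training calibrates a model with fixed features. This happens on every source exactly when the features express the future entropy differences of every model in the class. We then construct sources that exploit failures of this condition. A document guesses the answer to a question, checks the guess step by step, and turns into noise if the check fails. A model can learn the check without being able to guess.

For fixed features, the construction gives a sharp scaling law (Theorem 5.1). Once a class contains a certain polynomial-size set of features, the least worst-case miscalibration attainable with $D$ features is $T-\log_2D$ bits, up to $O(\log T)$. Doubling the model therefore buys one bit per document. Although calibration is a single scalar constraint, no choice of features does substantially better than memorizing the first $\log_2D$ tokens.

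Learned features do not escape the problem if depth is bounded (Theorem 6.2). Under a standard complexity assumption, there are sources on which every constant-depth, polynomial-size model that matches the loss of logistic regression has nearly maximal entropy. This holds however the model is obtained, so it covers future entropy scaling with constant-depth predictors.

Our sources are synthetic. They limit what can be guaranteed, and we do not claim that natural text behaves like them.

## 2 Preliminaries

A prompt $X$, possibly empty, is drawn from a distribution on bit strings of a fixed length. A *source* $p^*$ and a *model* $q$ each assign to every prompt a distribution on responses in $\{0,1\}^T$. We suppress the prompt in the notation and average all expectations and divergences over it. Working in nats, define

$$H(q)=\mathbb E_{Y\sim q}[-\ln q(Y)],\qquad \mathcal L(q)=\mathbb E_{Y\sim p^*}[-\ln q(Y)],\qquad \mathrm{EntCE}(q)=H(q)-\mathcal L(q).$$

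A *context* $c$ is a prompt followed by fewer than $T$ tokens. A logit function $f$ on contexts defines the model $q_f(1\mid c)=1/(1+e^{-f(c)})$. We call the model *linear* if, at each position, $f$ is an affine function of the preceding bits. A *threshold gate* outputs whether an affine function of its inputs, with real weights, is positive.

Braverman et al. (2020) showed that a model can have small per-token KL divergence from the source and still be badly miscalibrated. They also showed that tuning the global temperature, $q\propto\hat p^{1+\alpha}$, calibrates a model $\hat p$ without raising its loss, although this requires normalizing over all responses. The procedure of Cao et al. (2025) replaces that normalization with fitted future entropy predictors. Thus a miscalibrated model can always be improved. Our question is whether the improvement is available within a given class.

## 3 Intuition: When Does Training Calibrate?

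Take the prompt to be empty. A *feature space* $F$ is a linear space of logit functions, and its dimension is the number of trainable parameters. The features themselves may be arbitrarily expensive to compute. If $p^*$ has full support, then $f\mapsto\mathcal L(q_f)$ is strictly convex and coercive. It therefore has a unique minimizer in $F$, which gives the *trained model*.

Let $V_f(c)$ be the entropy of the rest of the response under $q_f$, given the prefix $c$.

**Proposition 3.1.** *The trained model has $\mathrm{EntCE}=0$ for every fully supported source if and only if, for every $f\in F$, the function $c\mapsto V_f(c1)-V_f(c0)$ belongs to $F$.*

Sufficiency is essentially the gradient calculation of Cao et al. Necessity says that no other feature can substitute for future entropy. Appendix B gives the proof.

Position-specific $n$-gram tables satisfy the condition, so a lower bound must require the class to have some further expressive power. Adding features makes more future entropies expressible, but it also creates new models, whose future entropies must be expressed in turn. Even a linear model can evaluate a circuit by writing one gate per token (Malach, 2024), so its future entropy can be far more complex than its logits.

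## 4 Construction: Guess, Check, Derail

Let $T\ge3$ and $k=\lceil\log_2T\rceil$. A *question* $x\in\{0,1\}^n$ has law $\mu$ and *answer* $h(x)\in\{0,1\}^k$. We use two versions. In one, $x$ is the prompt and we set $n_0=0$. In the other, $x$ forms the first $n_0=n$ tokens of the response and $\mu$ is uniform.

Let $\phi(x)$ be a vector of bits, equal to $(1,x)$ unless stated otherwise. A *checker* for a guess $b\in\{0,1\}^k$ is a sequence of threshold gates $z_1,\dots,z_w$, each reading $\phi(x)$, $b$, and the earlier gates, such that $z_w=\mathbf 1[b=h(x)]$. Once the bits of $h(x)$ have been computed, three more gates suffice: $b\le h(x)$ and $b\ge h(x)$ as integers, and their conjunction.

After the question, the *reference model* $\hat p$ writes three blocks.

1. **Guess.** It writes $k$ uniform bits $b$.
2. **Check.** It writes $z_1,\dots,z_w$. Each logit is the affine function defining the gate, shifted and scaled to have magnitude at least $2\ln T$ on all Boolean inputs. Each token thus disagrees with its gate with probability at most $T^{-2}$.
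3. **Body.** It writes the remaining $\ell=T-n_0-k-w$ tokens with logit $-2z_w\ln T$. The body is uniform if $z_w=0$, and is almost always all zeros if $z_w=1$.

Let $p^\circ$ be the same process with the guess set to $h(x)$. For $\gamma\in(0,1)$, the source is

$$p^*=(1-\gamma)\,p^\circ+\gamma\,\hat p,$$

which has full support. The second component matters. Without it, a model could write zeros after a failed check at almost no cost.

For a model $q$, write $q(b\mid x)$ for its distribution over guesses, and define

$$G(q)=\mathbb E_{x\sim\mu}\ln\big(2^kq(h(x)\mid x)\big),\qquad K_0(q)=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(\mathrm{Unif}\,\|\,q(\cdot\mid x)\big).$$

We say that $h$ is *$\eta$-hidden from $q$* if $G(q)\le\eta\,(1+K_0(q))$. In words, $q$ gains little by departing from uniform guessing.

**Lemma 4.1.** *The following hold with absolute implied constants.*

*(a) $\mathrm{KL}(p^*\|\hat p)\le\ln(2T)$ and $\mathcal L(\hat p)=(n_0+\gamma\ell)\ln2+O(\ln T)$.*

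*(b) Let $0\le\eta<\gamma$ and $\Delta\ge0$. If $h$ is $\eta$-hidden from $q$ and $\mathcal L(q)\le\mathcal L(\hat p)+\Delta$, then*

$$H(q)\ge\exp\Big(-\frac{\Delta+\eta}{\gamma-\eta}\Big)(n_0+\ell)\ln2-O(\ln T).$$

In the simplified setting of Cao et al., derailing is part of the model's definition. Here it is forced on every model that has low loss and cannot guess.

## 5 Theory: Fixed Features

### 5.1 Definitions

The prompt is empty in this section. Let $F_{\rm lin}$ be the space of logits of linear models, which has dimension $T(T+1)/2$.

For $n<T$, identify $\{0,1\}^n$ with the field $\mathrm{GF}(2^n)$, and let $\phi_n(x)$ list the $2Tn$ bits of $(1,x,x^2,\dots,x^{2T-1})$. Let $F_{\rm code}$ consist of the logits that, at each position $t$, are affine in $y_{<t}$ and in the vectors $\phi_n(y_{\le n})$ for $n<t$. Its dimension is at most $T^4$.

### 5.2 Main theorem

**Theorem 5.1.** *There is an absolute constant $C$ with the following properties for all $T\ge3$.*

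*(a) Let $(F_0,\kappa)$ be $(F_{\rm lin},2)$ or $(F_{\rm code},1)$, and let $D\ge1$ satisfy $\kappa\ln D\le T\ln2-2C\ln T$. There is a distribution over fully supported sources, depending only on $T,D,\kappa$, such that for every feature space $F\supseteq F_0$ of dimension at most $D$, with probability at least $1-1/T$ the trained model $q$ satisfies*

$$\mathrm{KL}(p^*\|q)\le\ln(2T),\qquad \mathcal L(q)\le\kappa\ln D+C\ln T,\qquad H(q)\ge T\ln2-C\ln T.$$

*(b) Let $F_0$ be any nonzero feature space, and let $2\dim F_0\le D\le2^T$. There is a space $F\supseteq F_0$ of dimension at most $D$ whose trained model satisfies $|\mathrm{EntCE}(q)|\le T\ln2-\ln D+2\ln2$ on every fully supported source.*

For $2T^4\le D\le2^T$, the two parts give

$$\inf_{\substack{F\supseteq F_{\rm code}\\ \dim F\le D}}\ \sup_{p^*}\ |\mathrm{EntCE}(q)|\;=\;T\ln2-\ln D\pm O(\ln T).$$

When $D=2^{o(T)}$, the trained model in part (a) has vanishing loss per token and nearly maximal entropy per token. This holds even if the features include the future entropies of $2^{o(T)}$ models chosen in advance.

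*Why can the extra features not help?* We take $h$ to be a random hash function with limited independence, which can be checked in $O(\ln T)$ tokens. Outside a small set of questions that the features can single out, no logit function in $F$ correlates with the answers. With $F_{\rm code}$, this set has size $D\cdot\mathrm{poly}(T)$. Questions of $\log_2D+O(\ln T)$ bits therefore suffice, and almost all of the remaining tokens belong to the body.

## 6 Theory: Constant-Depth Models

### 6.1 Definitions

A *$(d,S)$-circuit* is a circuit of threshold gates with depth at most $d$ and at most $S$ gates. A model $q$ is *$(d,S)$-shallow* if, for every position and every real $\theta$, some $(d,S)$-circuit computes the predicate $q(1\mid c)>\theta$. Linear models are $(1,1)$-shallow. Transformers of constant depth, polynomial width, and logarithmic fixed-point precision are shallow with constant $d$ and polynomial $S$ (Merrill and Sabharwal, 2023; Li et al., 2024).

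### 6.2 Assumptions

**Assumption 6.1.** Some language in P has no family of threshold circuits of constant depth and polynomial size. That is, P is not contained in nonuniform $\mathrm{TC}^0$.

This is a worst-case assumption, and it involves no cryptography.

### 6.3 Main theorem

**Theorem 6.2.** *Suppose Assumption 6.1 holds, and fix $\gamma\in(0,1)$. For infinitely many $T$, there are a distribution on prompts of at most $T$ bits, a fully supported source $p^*$, and a linear model $\hat p$ with*

$$\mathrm{KL}(p^*\|\hat p)\le\ln(2T),\qquad\mathcal L(\hat p)=(\gamma+o(1))\,T\ln2,$$

*such that the following holds along these $T$ for all constants $d$, $j$, and $\Delta\ge0$. Every $(d,T^j)$-shallow model $q$ with $\mathcal L(q)\le\mathcal L(\hat p)+\Delta$ has*

$$H(q)\ge\big(e^{-\Delta/\gamma}-o(1)\big)\,T\ln2.$$

*For each $\Delta$, a shallow model of constant depth and size $O(T)$ attains this bound up to $o(T)$.*

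At $\Delta=0$, the miscalibration is at least $(1-\gamma-o(1))T\ln2$. This applies to the loss minimizer of any shallow class that can match $\hat p$, at every polynomial size.

It also applies to future entropy scaling. That procedure does not raise the loss, and its logit is a linear combination of the base logit and the predictors' outputs. If constant-depth, polynomial-size circuits compute those outputs in binary, then the adjusted model is shallow. Started from $\hat p$, it therefore leaves the entropy at $(1-o(1))T\ln2$. The black box of Cao et al. cannot in general be supplied by such predictors.

*How large is the price of calibration?* On this source, entropy and loss meet at $\Delta=\gamma\ln(1/\gamma)$, which is $1/e$ nats per document when $\gamma=1/e$. The price per token vanishes, so a decoder may be willing to pay it. Training by log loss never does.

Finally, Assumption 6.1 cannot be removed.

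**Proposition 6.3.** *Suppose Assumption 6.1 fails. For all $\varepsilon>0$ and $j$, there are $d',j'$ such that the following holds for all large $T$. For every distribution on prompts of at most $T$ bits, every source, and every $(d,T^j)$-shallow model $\hat p$ of any depth $d$, some $(d',T^{j'})$-shallow model $q$ has $\mathcal L(q)\le\mathcal L(\hat p)+\varepsilon$ and $|\mathrm{EntCE}(q)|\le\varepsilon T$.*

Theorem 6.2 contradicts this conclusion for small $\varepsilon$. Hence shallow models can always be calibrated by shallow models, in this sense, if and only if P is contained in nonuniform $\mathrm{TC}^0$.

## 7 Additional Related Work

Ahmed and Singh (2026) and Uffenheimer and Weinstein (2026) develop efficient versions of lookahead entropy tilting. Their guarantees concern lookahead statistics, and the latter ask when such guarantees transfer to whole generations. In classification, Błasiok et al. (2023) relate calibration to optimality of the loss under post-processing. Proposition 3.1 is in the same spirit. Rohatgi et al. (2025) and Jiang et al. (2026) study how misspecification is amplified over long sequences, with error measured by distance to the source.

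It is known that next-token conditionals of simple distributions can be hard to compute or sample (Lin et al., 2021; Arnon et al., 2026). The closest precedent for our construction is Zhang et al. (2024), who argue that transformers commit to answers they cannot compute in one step and then compound the mistake. Such hardness does not by itself imply miscalibration, since $n$-gram models fail at these tasks and are calibrated. Our contribution is to force the entropy of every competitive model in a class, and to match the resulting bounds.

Theorem 5.1 is related to dimension lower bounds for kernel methods (Kamath et al., 2020) and to lower bounds on the $L_1$ widths of independent random variables (Malykhin, 2024). Its proof uses the leverage score reweighting of Cohen et al. (2015) and the standard construction of limited independence from codes (Alon et al., 1986).

## 8 Conclusion

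Entropy miscalibration can remain nearly maximal with unlimited data and exact optimization. For sufficiently expressive fixed features, the worst case improves by one bit per doubling of size. For constant-depth models under Assumption 6.1, it persists at every polynomial size. We leave open whether the factor $2$ for $F_{\rm lin}$ can be reduced, and how much of the drift on natural text comes from this mechanism.

## A Proofs

Both theorems follow from Lemma 4.1 once we have an answer function that is hidden from the whole class. We state two lemmas that supply one, deduce the theorems, and then prove the lemmas.

For $\phi(x)\in\{0,1\}^J$ and $a\in\{0,\dots,2^k-1\}^J$, let $h_a(x)$ be the $k$ binary digits of $\langle a,\phi(x)\rangle\bmod2^k$.

**Lemma A.1.** *Let $T\ge128$ and $n+k\le T$, with the question forming the first $n$ tokens. Take either $\phi(x)=(1,x)$ and $\kappa=2$, or $\phi=\phi_n$ and $\kappa=1$. Suppose $\dim F\le D$ and $2^n\ge T^{13}D^\kappa$. With probability at least $1-1/T$ over a uniform $a$, the function $h_a$ is $T^{-2}$-hidden from $q_f$ for all $f\in F$ simultaneously.*

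**Lemma A.2.** *Suppose $g:\{0,1\}^m\to\{0,1\}$ has no $(d+1,\,2mT^2S+1)$-circuit. Then there is a distribution $\nu$ such that, for prompts $x=(x_1,\dots,x_k)\sim\nu^k$, the function $h(x)=(g(x_1),\dots,g(x_k))$ is $(k/T)$-hidden from every $(d,S)$-shallow model.*

**Proof of Theorem 5.1.** (a) Set $n=\lceil\log_2(T^{13}D^\kappa)\rceil$ and $\gamma=1/T$. Use the construction with the question in the response and $h=h_a$ for a uniform $a$.

We first give the checker. Since $J\le2T^2$, the integer $A=\langle a,\phi(x)\rangle<2^kJ$ has $O(\ln T)$ binary digits. Starting from the most significant, digit $i$ is

$$A_i=\mathbf 1\Big[A-\sum_{i'>i}2^{i'}A_{i'}\ge2^i\Big].$$

This is a threshold gate on $\phi(x)$ and the digits already written. The last $k$ digits are $h_a(x)$, so $w=O(\ln T)$, and the logit function of $\hat p$ lies in $F_0$. For large $C$, the hypothesis on $D$ ensures that $T\ge128$ and $n+k+w\le T$.

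Since $F\supseteq F_0$, the trained model has $\mathcal L(q)\le\mathcal L(\hat p)$. Lemma 4.1(a) gives the first two bounds. On the event of Lemma A.1, we apply Lemma 4.1(b) with $\Delta=0$ and $\eta=T^{-2}$ to get

$$H(q)\ge e^{-1/(T-1)}(T-k-w)\ln2-O(\ln T)=T\ln2-O(\ln T).$$

(b) Let $t_0=\lfloor\log_2D\rfloor-1$. Add to $F_0$ the indicator of each context of length less than $t_0$, which takes fewer than $D/2$ features. The first $t_0$ conditionals can now be set freely without changing the others. The trained model matches the source on them, so these positions contribute equally to entropy and loss.

The remaining positions contribute between $0$ and $(T-t_0)\ln2$ to the entropy. The same holds for the loss, because setting all remaining logits to zero is feasible. Finally, $t_0\ge\log_2D-2$. ∎

**Proof of Theorem 6.2.** Let $g_m$ be the restriction of the language in Assumption 6.1 to length $m$. For some integer $s\ge1$, each $g_m$ with $m\ge2$ has a Boolean circuit with at most $m^s$ gates. Put $T=m^{s+1}$.

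For every integer $i\ge1$, infinitely many $g_m$ have no $(i+1,\,2mT^{2+i}+1)$-circuit, since otherwise the assumption would fail. Choose such lengths $m_1<m_2<\cdots$, and apply Lemma A.2 at length $m_i$ with $(d,S)=(i,T^i)$.

The checker evaluates $k$ copies of the Boolean circuit and compares the result with $b$. Thus $\hat p$ is linear, the prompt length $km$ and the check length $w\le km^s+3$ are $o(T)$, and $\ell=(1-o(1))T$. Lemma 4.1(a) gives the claims about $\hat p$. Once $i\ge\max(d,j)$ and $k/T<\gamma$, Lemma 4.1(b) applies to every $(d,T^j)$-shallow model with $\eta=k/T\to0$. This proves the lower bound.

For tightness, let $\gamma'=p^*(z_w=0)=\gamma+O(1/T)$ and $\beta=e^{-\Delta/\gamma'}$. Let $q$ agree with $\hat p$ except after a failed check. In that case it draws the body from a mixture, with weight $\beta$ on the uniform law and weight $1-\beta$ on the law used after a passed check.

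Then $q\ge\beta\hat p$ when $z_w=0$, and $q=\hat p$ otherwise, so $\mathcal L(q)\le\mathcal L(\hat p)+\Delta$. The entropy of a two-component mixture exceeds the weighted average of their entropies by at most $\ln2$, so $H(q)\le\beta\ell\ln2+O(\ln T)$. At each body position, the next-token probability depends only on $z_w$ and the number of ones in the body so far. Any predicate of these has a constant-depth threshold circuit of size $O(T)$. ∎

**Proof of Lemma 4.1.** (a) The KL bound follows from $p^*\le2^k\hat p$. The question and guess contribute $(n_0+k)\ln2$ to the loss. On later tokens, $p^*$ and $\hat p$ have the same conditionals. Those with logit magnitude at least $2\ln T$ contribute $O(T^{-2}\ln T)$ each.

Some check token disagrees with its gate with probability at most $1/T$, and $2^{-k}\le1/T$. Hence $p^*(z_w=0)=\gamma+O(1/T)$. On this event the body contributes $\ell\ln2$.

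(b) Since $\mathcal L(q)$ is finite, $q$ has full support on every prompt of positive probability. Let $K=\mathrm{KL}(\hat p\|q)$. The chain rule gives $K\ge K_0(q)$.

Expand $\mathbb E_{p^\circ}\ln(\hat p/q)$ token by token. The guess contributes $-G(q)$. Every other token has the same conditional law under $p^\circ$ and $\hat p$, so it contributes an expected KL divergence, which is nonnegative. Therefore

$$\Delta\ge\mathbb E_{p^*}\ln\frac{\hat p}{q}\ge\gamma K-(1-\gamma)G(q)\ge\gamma K-\eta(1+K),$$

and so $K\le(\Delta+\eta)/(\gamma-\eta)$.

Put $N=(n_0+\ell)\ln2$ and $Z=-\ln q(Y)$. We may assume $N\ge\ln T$, since otherwise the claim is trivial. We have $\hat p(z_w=1)\le2/T$, and every response with $z_w=0$ has $\hat p(y)\le e^{-N}$. For each prompt, at most $e^N/T$ responses have $q(y)>Te^{-N}$. It follows that $Z\ge N-\ln T$ with $\hat p$-probability at least $1-3/T$. By Jensen's inequality,

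$$\ln(1+H(q))=\ln\mathbb E_{\hat p}\Big[(1+Z)\frac q{\hat p}\Big]\ge\mathbb E_{\hat p}\ln(1+Z)-K\ge\Big(1-\frac3T\Big)\ln(1+N-\ln T)-K.$$

For $1\le v\le T$ we have $v^{1-3/T}\ge v-3\ln T$. Taking $v=1+N-\ln T$ gives $H(q)\ge e^{-K}N-4\ln T-1$. ∎

The proof of Lemma A.1 uses the following form of the reweighting lemma of Cohen et al. (2015), which we prove for completeness.

**Lemma A.3.** *Given finitely many vectors $v_x\in\mathbb R^D$ and $\tau>0$, there are a set $B$ of at most $D/\tau$ indices, weights $\omega_x\in[0,1]$, and vectors $u_x\in\mathbb R^D$ such that $\|u_x\|^2\le\tau$ for all $x$, $\sum_xu_xu_x^\top\preceq I$, and*

$$v_x=\sum_{x'}\omega_{x'}\langle u_{x'},u_x\rangle\,v_{x'}\qquad\text{for all }x\notin B.$$

**Proof.** For $\lambda>0$, let $M(s)=\lambda I+\sum_xe^{-s_x}v_xv_x^\top$. Minimize $\ln\det M(s)+\tau\sum_xs_x$ over $s\ge0$. The minimum is attained because the first term is at least $D\ln\lambda$. At a minimizer, set

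$$\omega_x=e^{-s_x/2},\qquad u_x=\omega_xM^{-1/2}v_x,\qquad B=\{x:s_x>0\}.$$

The partial derivative in $s_x$ is $\tau-\|u_x\|^2$. It is nonnegative, and it is zero on $B$. Also $\sum_xu_xu_x^\top=I-\lambda M^{-1}\preceq I$, so taking traces gives $\tau|B|\le D$. For $x\notin B$,

$$\sum_{x'}\omega_{x'}\langle u_{x'},u_x\rangle v_{x'}=(M-\lambda I)M^{-1}v_x=v_x-\lambda M^{-1/2}u_x,$$

and the last term has norm at most $\sqrt{\lambda\tau}$. Let $\lambda\to0$ along a sequence on which $B$ is constant and the bounded quantities $\omega_x,u_x$ converge. ∎

**Proof of Lemma A.1.** *Independence.* Suppose $\phi(x_1),\dots,\phi(x_r)$ are linearly independent modulo $2$. Their matrix has an odd $r\times r$ minor, so it defines a surjective homomorphism onto $(\mathbb Z/2^k\mathbb Z)^r$. Hence $h_a(x_1),\dots,h_a(x_r)$ are independent and uniform. For distinct $x_i$, this applies with $r=2$ when $\phi(x)=(1,x)$. It applies with $r=2T$ when $\phi=\phi_n$, by the Vandermonde determinant.

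Let $c$ range over the fewer than $2T$ bit strings of length less than $k$. Define $\xi_c(x)$ to be $1$ if $h_a(x)$ begins with $c1$, to be $-1$ if it begins with $c0$, and to be $0$ otherwise. For fixed $c$, these variables are symmetric and $r$-wise independent.

*Reweighting.* Set $\zeta=T^{-3}/4$. Take $\tau=\zeta^2/(2T^2D)$ if $\kappa=2$, and $\tau=\zeta^2/(8T)$ if $\kappa=1$. In both cases the hypothesis on $n$ gives $2^n\ge4T^4D/\tau$.

Let $f_1,\dots,f_D$ span $F$. For each $c$, apply Lemma A.3 to $v_x=(f_1(xc),\dots,f_D(xc))$, suppressing the dependence of $\omega$ and $u$ on $c$. Let $B$ be the union of the exceptional sets, so $|B|\le2TD/\tau$. None of these objects depends on $a$. For every $f\in F$,

$$\sum_{x\notin B}\xi_c(x)f(xc)=\sum_{x'}e_c(x')f(x'c),\qquad e_c(x')=\omega_{x'}\Big\langle u_{x'},\sum_{x\notin B}\xi_c(x)u_x\Big\rangle.\tag{1}$$

*Concentration.* We claim that, with probability at least $1-1/T$, all $|e_c(x')|$ are at most $\zeta$.

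If $\kappa=2$, pairwise independence gives

$$\mathbb E\Big\|\sum_{x\notin B}\xi_c(x)u_x\Big\|^2\le\sum_x\|u_x\|^2\le D.$$

By Cauchy–Schwarz, $\mathbb E\max_{x'}e_c(x')^2\le\tau D$. Markov's inequality and a union bound over $c$ give failure probability at most $2T\tau D/\zeta^2=1/T$.

If $\kappa=1$, write $e_c(x')=\sum_x\beta_x\xi_c(x)$, where $\sum_x\beta_x^2\le\|u_{x'}\|^2\le\tau$. Expand its moment of order $r=2T$. Terms containing an odd power vanish, and the others are at most the corresponding terms for independent standard Gaussians. Thus $\mathbb E\,e_c(x')^r\le(r\tau)^{r/2}=(\zeta/2)^r$. Markov's inequality and a union bound over $c$ and $x'$ give failure probability at most $2T\cdot2^n\cdot2^{-2T}\le1/T$.

*Bounding the gain.* Let $\psi(z)=\ln\cosh(z/2)$, so that $\psi\ge0$ and $|z|/2\le\psi(z)+\ln2$. Under logit $z$, the logarithm of twice the probability of a bit $b$ is $(2b-1)z/2-\psi(z)$. Consequently,

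$$K_0(q_f)=\sum_c2^{-|c|}\,\mathbb E_x\psi(f(xc)),\qquad\ln\big(2^kq_f(h_a(x)\mid x)\big)\le\frac12\sum_c\xi_c(x)f(xc).$$

Use the second bound for $x\notin B$, and the trivial bound $k$ for $x\in B$. On the event above, (1) gives

$$G(q_f)\le\frac{k|B|}{2^n}+\frac\zeta2\sum_c\mathbb E_x|f(xc)|\le\frac1{2T^2}+\zeta2^k\big(K_0(q_f)+1\big)\le\frac{1+K_0(q_f)}{T^2}.\qquad∎$$

**Proof of Lemma A.2.** The first step is the standard minimax argument for boosting (Freund, 1995). Let $\chi=2g-1$. Suppose that for every $\nu$, some $(d,S)$-circuit $P$ has $\mathbb E_\nu[\chi(2P-1)]>1/T$. These circuits compute finitely many functions, so the minimax theorem gives a distribution on circuits whose expected correlation with $\chi$ is at least $1/T$ at every input.

By Hoeffding's inequality, the majority of $2mT^2$ independent draws errs at a given input with probability at most $e^{-m}<2^{-m}$. Some such majority therefore computes $g$, contrary to the hypothesis. Hence there is a $\nu$ under which every $(d,S)$-circuit has correlation at most $1/T$.

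Now let $q$ be $(d,S)$-shallow. Let $\pi_i(x)$ be its probability that guess bit $i$ is $1$, given that the earlier guess bits are correct. Since $\ln v\le v-1$,

$$G(q)\le\sum_{i=1}^k\mathbb E\big[\chi(x_i)(2\pi_i(x)-1)\big]=\sum_{i=1}^k\int_0^1\mathbb E\big[\chi(x_i)\big(2\cdot\mathbf 1[\pi_i(x)>\theta]-1\big)\big]\,d\theta.$$

Fix $\theta$ and all components of $x$ other than $x_i$. This also fixes the earlier correct bits, so the indicator is a $(d,S)$-circuit in $x_i\sim\nu$. Each integrand is therefore at most $1/T$, and $G(q)\le k/T$. ∎

## B Derivations

### B.1 Calibration from closure under future entropy

**Proof of Proposition 3.1.** Fix $f\in F$, and write

$$\pi(c)=q_f(1\mid c),\qquad A_f(c)=V_f(c1)-V_f(c0)-f(c).$$

Under $q_f$, the process $-\ln q_f(y_{\le t})+V_f(y_{\le t})$ is a martingale from $H(q_f)$ to $-\ln q_f(y)$. Its two possible increments at $c$ differ by $A_f(c)$, so the increment equals $(y_t-\pi(c))A_f(c)$. Taking expectations under $p^*$ gives

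$$\mathrm{EntCE}(q_f)=-\sum_cR(c)A_f(c),\qquad R(c)=p^*(c1)-\pi(c)\,p^*(c),$$

where $p^*(c)$ is the probability of the prefix $c$. The derivative of the loss in $f(c)$ is $-R(c)$. Thus $q_f$ is the trained model exactly when $R\perp F$, and if $A_f\in F$, it is then calibrated.

If $A_f\notin F$, choose $R\perp F$ with $\langle R,A_f\rangle\ne0$. Define a source recursively by $p^*(c1)=\pi(c)p^*(c)+R(c)$ and $p^*(c0)=p^*(c)-p^*(c1)$. At $R=0$ this gives $q_f$, so it gives a fully supported distribution once $R$ is scaled down enough. For this source, the trained model is $q_f$ and is miscalibrated. Since $f\in F$, the condition $A_f\in F$ is the one in the proposition. ∎

### B.2 Necessity of the complexity assumption

**Proof of Proposition 6.3.** We smooth the model so that a short interval of global temperatures (Braverman et al., 2020) suffices. Choose a rational $0<\delta\le\min(\varepsilon,1)/10$, put $\Theta=4\ln(1/\delta)/\delta$, and take $T>\Theta$.

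*Smoothing.* Let $M=\lceil T/\delta\rceil$. Using $M-1$ threshold predicates, locate each probability $\hat p(1\mid c)$ in an interval $[i/M,(i+1)/M]$, and replace it by $(i+1)/(M+1)$. Each token keeps at least a fraction $M/(M+1)$ of its probability, so the resulting model satisfies $p_1\ge e^{-\delta}\hat p$.

A threshold gate on $N$ bits can be realized with integer weights of $O(N\log N)$ bits (Muroga et al., 1961). Hence polynomial-size Boolean circuits compute the conditionals of $p_1$, and also those of

$$r=(1-2\delta)\,p_1+\delta\,\mathbf 1_{0^T}+\delta\,\mathrm{Unif}.$$

We have $\mathcal L(r)\le\mathcal L(\hat p)+4\delta$. The function $s=-T^{-1}\ln r$ satisfies $0\le s\le\ln2+\ln(1/\delta)/T\le1$.

*Tilting.* Let $r_\theta=re^{-\theta s}/Z_\theta$, normalized for each prompt. Direct calculation gives

$$\frac{d}{d\theta}\mathcal L(r_\theta)=\mathbb E_{p^*}s-\mathbb E_{r_\theta}s,\qquad\mathrm{EntCE}(r_\theta)=-(T+\theta)\frac{d}{d\theta}\mathcal L(r_\theta).$$

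Choose $\theta$ to minimize the loss on $[-\Theta,\Theta]$. At an interior point, the derivative is zero. At the endpoints we use $\theta\,\mathbb E_{r_\theta}s\le-\ln Z_\theta$, which holds for each prompt because $\mathrm{KL}(r_\theta\|r)\ge0$.

- If $\theta=\Theta$, the derivative is nonpositive. The response $0^T$ gives $Z_\Theta\ge\delta^{1+\Theta/T}$, so $\mathbb E_{r_\theta}s\le\ln(1/\delta)(1/\Theta+1/T)\le\delta/2$.
- If $\theta=-\Theta$, the derivative is nonnegative. Jensen's inequality and $\mathbb E_{\rm Unif}\,s\ge\ln2$ give $Z_{-\Theta}\ge\delta2^\Theta$, so $\mathbb E_{r_\theta}s\ge\ln2-\delta/4$. Meanwhile $\mathbb E_{p^*}s\le\ln2+\delta/4$.

In every case the derivative has magnitude at most $\delta/2$. Thus $|\mathrm{EntCE}(r_\theta)|\le\delta T$ and $\mathcal L(r_\theta)\le\mathcal L(r)$.

*Computing the conditionals.* We have $r_\theta(b\mid c)\propto r(b\mid c)\,\mathbb E_r[e^{-\theta s}\mid cb]$, and the quantity being averaged lies in $[e^{-\Theta},e^\Theta]$. Estimate these expectations from polynomially many rollouts, using polynomially many bits of precision. There are at most $2^{2T+1}$ prefixes. By Hoeffding's inequality and a union bound, some fixed choice of random bits makes every estimate accurate to a factor $e^{\pm\delta/(2T)}$.

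This gives a model $q$, computed by polynomial-size Boolean circuits, with $|\ln(q/r_\theta)|\le\delta$ everywhere. Its loss is within $\delta$ of $\mathcal L(r_\theta)$. Its total variation distance from $r_\theta$ is at most $\delta$, and $0\le-\ln r_\theta\le2T$, so its entropy is within $\delta+2\delta T$ of $H(r_\theta)$. Therefore $\mathcal L(q)\le\mathcal L(\hat p)+5\delta$ and $|\mathrm{EntCE}(q)|\le5\delta T$.

Finally, circuit evaluation is in P. Since Assumption 6.1 fails, every polynomial-size Boolean circuit has an equivalent threshold circuit of constant depth and polynomial size. Hence $q$ is shallow. ∎
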